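# The Exact Number of Guesses that Borel Learners Need for *k*-acceptable Languages with Open and Closed Real Endpoints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The characteristic samples proposed for $k$-acceptable languages have a size that does not depend on the ordered alphabet. We ask how far identification from such samples extends to infinite alphabets. Our targets are complete automata with at most $n$ states and $k$ edges per state, where $n,k\ge2$ and the edges are real intervals whose ends may be open or closed. No learner has finite characteristic samples for this class, so we let the learner return a list of guesses. We prove that every Borel learner needs $2^{(k-1)n}$ guesses, whatever its running time and however its characteristic samples are chosen. This number is attained with polynomially many steps and comparisons of letters, from characteristic samples of size $O(n^3k)$. For arbitrary, possibly non-Borel learners the optimum is at least $(k-1)n+1$, with equality if and only if the continuum hypothesis holds.

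**Keywords:** $k$-acceptable languages, identification from given data, characteristic samples, list learning, Borel determinacy

## 1. INTRODUCTION

Grammatical inference studies how a formal language can be recovered from examples. Gold's model [1] has a version for fixed data [2], in which each target must have a finite *characteristic sample*. The learner has to be correct on every correctly labelled sample that contains it. De la Higuera [3] added polynomial bounds on the time and the data.

When letters are measurements, it is natural to label edges by intervals. Automata with at most $k$ such edges per state ($k$-DFAs) were proposed in [4]. Jitpattanakul and Surarerks [5] studied them over finite alphabets. They built samples of size $O(n^3k)$ for $n$-state targets from the two ends of each edge. The alphabet does not appear in this bound, which suggests that any ordered alphabet would do.

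Later work supports this suggestion. Fisman, Frenkel and Zilles [6] obtained polynomial time and data over infinite ordered alphabets, and Habermehl and Loulergue [7] gave smaller samples. Both papers use only intervals of the form $[a,b)$. Over the real line this excludes tests such as $x=5$ or $3\le x\le5$. Query learning over the rationals is treated in [8]. The negative result on identification in [6] concerns propositional guards, and we know of no earlier one for intervals.

In this paper we show that identification from given data fails over the real line when both open and closed ends are allowed. We measure the failure by the number of guesses that the learner must list. Let $n,k\ge2$ and $d=(k-1)n$. For complete $k$-DFAs with at most $n$ states we prove the following.

1. Over $\mathbb R$, the optimal number of guesses for Borel learners is exactly $2^d$. These learners include all programs that handle real numbers by arithmetic, comparisons and rounding. The lower bound uses no assumption beyond the usual axioms of set theory (ZFC).
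2. Over $\mathbb R$, if $0\le s\le d$ and $2^{\aleph_0}\ge\aleph_s$, then every learner needs at least $2^s+d-s$ guesses.
3. Over any totally ordered alphabet of cardinality at most $\aleph_s$, where $s$ is finite, some learner needs at most $\sum_{i\le s}\binom di$ guesses. This learner need not be computable or Borel.

Thus one guess suffices over a countable alphabet. Over $\mathbb R$, the Borel assumption in the first result cannot be dropped, since the unrestricted optimum is $d+1$ under the continuum hypothesis.

Several ideas come from earlier work. Lists of guesses are studied in [9] for positive data over countable domains. Taking unions of characteristic samples is the usual source of lower bounds [3, 10, 11]. Ben-David et al. [12] found a statistical learning problem that depends on the size of the continuum, by an induction that goes back to Kuratowski [13] and that we also use. Another such problem appears in [14]. Hart [15] showed that the problem of [12] has no Borel solution, and a Borel obstruction for annotated positive data appears in [16].

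In [15, 16] the whole scheme is Borel. Here only the learner is Borel, and the characteristic samples may depend on the target in an arbitrary way. We overcome this with a game in which $2^d$ targets build one sample together. It is a many-player use of the unfolded Banach–Mazur game [17, §21].

Section 2 fixes notation and states the theorems that we cite. Section 3 defines the languages and proves two structural properties. Section 4 proves the lower and upper bounds, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Ordered Alphabets and Languages

An *ordered alphabet* $\Sigma$ is a totally ordered set, possibly infinite, with two distinguished letters written $0$ and $1$. A *language* is a subset of $\Sigma^*$, and $\lambda$ is the empty string.

A *cut* is a nonempty proper subset of $\Sigma$ of the form $\{x:x\le a\}$ or $\{x:x<a\}$, where $a\in\Sigma$. It is *closed* if it can be written in the first form, and *open* otherwise. This is its *kind*. The *threshold* of a closed cut is its largest letter, and that of an open cut is the least letter outside it. Any two cuts are nested.

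### 2.2 Language Learning and the Success Criterion

A *sample* $S$ is a finite set of strings, each labelled positive or negative. Its size $\|S\|$ is the total length of its strings. It is *consistent* with $L$ if its labels agree with membership in $L$. A *learner* is any function $\mathcal A$ from samples to finite lists of languages. Our lower bounds put no restriction on how these languages are represented.

**Definition 2.1**

A learner $\mathcal A$ *identifies* a class *with $\ell$ guesses* if each $L$ in the class has a consistent sample $CS$ with the following property. For every sample $S\supseteq CS$ consistent with $L$, the list $\mathcal A(S)$ has at most $\ell$ entries, and $L$ is one of them. We call $CS$ a *characteristic sample* of $L$.

For $\ell=1$ these are the characteristic samples of [5, Definition 2.4]. Nothing is required on other samples, where the list may be empty.

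Finite sequences of labelled strings over $\mathbb R$ form a countable disjoint union of Euclidean spaces. We identify such a sequence with the sample that it enumerates.

**Definition 2.2**

A learner over $\mathbb R$ is *Borel* if, for every $j$, the following sets are Borel:

- the set of $S$ such that $\mathcal A(S)$ has a $j$th entry;
- the set of $(S,w)$ such that $\mathcal A(S)$ has a $j$th entry and this entry contains $w$.

A program whose elementary operations are Borel functions, and which outputs automata, is a Borel learner. Indeed, it has countably many finite computation paths, and each is followed on a Borel set of inputs.

### 2.3 Category, Games and Set Systems

A subset of $\mathbb R^h$ is *meagre* if it is a countable union of nowhere dense sets. We say that $X$ is *non-meagre throughout* an open set $U$ if $X\cap U'$ is non-meagre for every nonempty open $U'\subseteq U$. A *cell* is a product of nonempty open intervals.

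**Theorem 2.1** *(a) A nonempty open subset of $\mathbb R^h$ is non-meagre. (b) A non-meagre subset of a cell is non-meagre throughout some subcell. (c) The product of two non-meagre sets is non-meagre.*

**Proof:** Parts (a) and (c) follow from the theorems of Baire and Kuratowski–Ulam [17, §8]. If (b) failed, the rational subcells in which the set is meagre would have a dense open union, so the set would be meagre. ■

**Theorem 2.2** (Martin) *Let two players alternately choose moves from a countable set forever, under rules that always leave a legal move. If the set of runs won by one player is Borel in the product topology, and the other player wins the remaining runs, then one of them has a winning strategy.*

**Proof:** See [18] or [17, §20]. ■

A set $F\subseteq\{0,1\}^D$ *shatters* a set of coordinates if every pattern on those coordinates occurs in $F$.

**Theorem 2.3** (Sauer–Shelah) *If $F\subseteq\{0,1\}^D$ shatters no set of $s+1$ coordinates, then $|F|\le\sum_{i\le s}\binom Di$.*

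**Proof:** See [19]. ■

## 3. *k*-ACCEPTABLE LANGUAGES OVER INFINITE ALPHABETS AND THEIR PROPERTIES

We first define the automata. We then show what finite samples leave undecided about them, and what they determine.

**Definition 3.1**

A (complete) *$k$-DFA* $M$ has a finite state set $Q$, an initial state $q_0$ and a set of accepting states. Each state $q$ has cuts
$$C_{q,1}\subsetneq\dots\subsetneq C_{q,m(q)},\qquad 0\le m(q)\le k-1.$$
They divide $\Sigma$ into nonempty intervals, the *edges* of $q$, numbered $0,\dots,m(q)$ from left to right. Edge $j$ leads to a state $\delta_{q,j}$. The accepted language is $\mathbb L(M)$.

The pairs $(q,j)$ with $1\le j\le m(q)$ are the *positions* of $M$. The *skeleton* of $M$ consists of all the above data except the cuts themselves. The class of languages of $k$-DFAs with at most $n$ states is $k\text{-ACC}_n(\Sigma)$.

**Remark:** Over a finite alphabet these are the automata of [5] in which no transition is missing. Missing transitions can be sent to a rejecting sink, which leaves at most $2k+1$ edges per state.

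We call $M$ *reduced* if its states are reachable and pairwise inequivalent, adjacent edges have different targets, and the states are numbered by breadth-first search along the edges from left to right. Every $k$-DFA has an equivalent reduced $k$-DFA with no more states. To obtain it, keep one state from each equivalence class, discard unreachable states, and fuse adjacent edges with equal targets.

From now on $n,k\ge2$ and $d=(k-1)n$.

**Example 3.1**

Let $\Sigma=\mathbb R$. Take states $0,\dots,n-1$, with $0$ initial and the only accepting state. Each state has $k$ edges. The even edges of $q$ are loops, and the odd edges lead to $q+1 \bmod n$. For $n=k=2$ this is the skeleton of Figure 1 in [5].

Give position $(q,j)$ the number $i=(k-1)q+j$, and put
$$J_i=(i,i+1),\qquad P=J_1\times\dots\times J_d.$$
For $c\in P$ and $\sigma\in\{0,1\}^d$, let the $i$th cut be $\{a:a\le c_i\}$ if $\sigma_i=0$, and $\{a:a<c_i\}$ if $\sigma_i=1$. The resulting language is $L(c,\sigma)\in k\text{-ACC}_n(\mathbb R)$.

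**Definition 3.2**

A *box* is a pair $b=(x,y)\in P\times P$ with $x_i<y_i$ for all $i$. Its *width* is $\max_i(y_i-x_i)$, and its *gap* is the set of letters $\Gamma(b)=\bigcup_i(x_i,y_i)$. The *corner* $b^\sigma\in P$ has $i$th coordinate $x_i$ if $\sigma_i=0$, and $y_i$ if $\sigma_i=1$. The *corner languages* are $L_b^\sigma=L(b^\sigma,\sigma)$.

**Proposition 3.1** *The corner languages of a box $b$ agree on all strings with no letter in $\Gamma(b)$. There are strings $\alpha_i,\beta_i$, independent of $b$, such that $L_b^\sigma$ and $L_b^\tau$ disagree on*
$$w_i(b)=\alpha_i\cdot\frac{x_i+y_i}{2}\cdot\beta_i$$
*whenever $\sigma_i\ne\tau_i$. Here the dots denote concatenation.*

**Proof:** The cuts $\{a:a\le x_i\}$ and $\{a:a<y_i\}$ differ exactly on $(x_i,y_i)$. This gives the first claim.

Integer letters act in the same way in all automata of Example 3.1. Every letter advances the state by at most one, and the integer $(k-1)q+2$ advances $q$. So the shortest string of integers accepted from $q$ has length $(n-q)\bmod n$. Hence strings of integers reach all states and distinguish any two of them.

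If position $i$ belongs to $q$, let $\alpha_i$ be such a string that reaches $q$, and let $\beta_i$ be one that distinguishes $q$ from $q+1\bmod n$. The midpoint of $(x_i,y_i)$ sends $q$ to one of these two states when $\sigma_i=0$, and to the other when $\sigma_i=1$. ■

The next definition combines the edge ends of [5] with the classical test set for automata [20].

**Definition 3.3**

A *certificate* $Z$ consists of a reduced $k$-DFA $M$ and the following data:

- for each state $q$, a string $u_q$ that reaches it, with $u_{q_0}=\lambda$;
- a finite set $W\ni\lambda$ of strings that distinguishes any two states;
- for each position $p=(q,j)$, a *bracket* $(l_p,r_p)$, where $l_p$ lies in edge $j-1$ of $q$, $r_p$ lies in edge $j$, and one of them is the threshold of $C_p$.

The *probes* of $q$ are the letter $0$ and the letters of the brackets at $q$. We put
$$T(Z)=\{u_qw,\ u_qaw:\ q\in Q,\ a\text{ a probe of }q,\ w\in W\}.$$
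A cut $C$ *splits* the bracket $(l,r)$ if $l\in C$ and $r\notin C$.

**Proposition 3.2** *Let $Z,Z'$ be certificates whose automata $M,M'$ agree on $T(Z)\cup T(Z')$. Then $M$ and $M'$ have the same skeleton. At each position $p$, the cut $C'_p$ of $M'$ splits the bracket of $p$ in $Z$. If $C_p$ and $C'_p$ have the same kind, they are equal.*

**Proof:** Let $\varphi(q)$ be the state of $M'$ reached by $u_q$. The states $q$ and $\varphi(q)$ accept the same strings of $W$, so $\varphi$ is injective. By symmetry the automata have equally many states. Hence $\varphi$ is a bijection, and $W$ also distinguishes the states of $M'$.

The map $\varphi$ preserves the initial state and acceptance. If a probe $a$ leads from $q$ to $q'$, the strings $u_qaw$ show that it leads from $\varphi(q)$ to $\varphi(q')$.

Let $e(a)$ and $e'(a)$ be the numbers of the edges of $q$ and $\varphi(q)$ that contain $a$. Read the probes of $q$ in increasing order. Every edge contains a probe, so $e$ rises from $0$ to $m(q)$ in unit steps. At each rise the target changes, so the nondecreasing function $e'$ also rises. Thus $m'(\varphi(q))\ge m(q)$.

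Summing over $q$ and using symmetry, we get equality for every $q$. It follows that $e'=e$ on the probes. So $\varphi$ is an isomorphism of skeletons, and it is the identity because of the breadth-first numbering. The equality $e'=e$ also shows that $C'_p$ splits the bracket of $p$ in $Z$.

In particular, $C_p$ and $C'_p$ agree on the threshold $a$ of $C_p$. By symmetry they agree on the threshold $a'$ of $C'_p$. For cuts of the same kind this gives $a\le a'$ and $a'\le a$. ■

## 4. LEARNABILITY OF *k*-ACCEPTABLE LANGUAGES WITH A LIST OF GUESSES

We prove the negative results first, and then give the learners that match them.

### 4.1 Lower Bounds on the Number of Guesses

Suppose that $\mathcal A$ identifies $k\text{-ACC}_n(\mathbb R)$ with $\ell$ guesses. Fix a characteristic sample $CS(c,\sigma)$ for each $L(c,\sigma)$.

The *level* $N(c)$ of $c\in P$ is the least positive integer $N$ such that $|a-c_i|\ge1/N$ for all $i$, all $\sigma$, and all letters $a\ne c_i$ occurring in $CS(c,\sigma)$. It exists because the samples are finite. A corner $b^\sigma$ is *active* if the width of $b$ is at most $1/N(b^\sigma)$.

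**Lemma 4.1** *If $b^\sigma$ is active, then $CS(b^\sigma,\sigma)$ has no letter in $\Gamma(b)$. No box has more than $\ell$ active corners.*

**Proof:** The distance from a letter of $(x_i,y_i)$ to either end is positive and less than the width. This gives the first claim.

Let $S$ be the union of the samples $CS(b^\sigma,\sigma)$ over the active corners. By Proposition 3.1, $S$ is consistent with all corner languages, and these languages are distinct. The list $\mathcal A(S)$ must contain the language of each active corner. ■

### 4.1.1 Borel learners

The level function need not have the Baire property, even for a Borel learner, because the samples were chosen arbitrarily. The next lemma needs no such regularity. Let $\Omega=\{0,1\}^{\mathbb N}$. We write $t=(t_\tau)$ for a tuple of elements of $\Omega$ indexed by $\tau\in\{0,1\}^d$.

**Lemma 4.2** *Let $V$ be a nonempty open subset of a Euclidean space. For each $\sigma\in\{0,1\}^d$, let $B_\sigma$ be a Borel set of pairs $(b,t)$ with $b\in V$. Call $b$ $\sigma$-safe if there is $\omega\in\Omega$ such that $(b,t)\in B_\sigma$ for every $t$ with $t_\sigma=\omega$. Suppose that, for each $\sigma$, the set of $\sigma$-safe points is non-meagre throughout $V$. Then $\bigcap_\sigma B_\sigma\ne\varnothing$.*

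**Proof:** By a *ball* we mean an open ball with rational centre and radius whose closure lies in $V$. Write $U'\prec U$ if $U$ contains the closure of $U'$ and has at least twice its radius. This relation is transitive.

Fix $\sigma$ and consider a game with rounds $r=0,1,2,\dots$.

- The Opponent plays a ball $U_r$. If $r\ge1$, he must have $U_r\prec U'_{r-1}$, and he also plays the bits $t_\tau(r-1)$ for all $\tau\ne\sigma$.
- The Teacher then plays a ball $U'_r\prec U_r$ and the bit $t_\sigma(r)$.

The balls shrink to a point $b\in V$, and the Teacher wins if $(b,t)\in B_\sigma$. The outcome $(b,t)$ depends continuously on the run. By Theorem 2.2, one player has a winning strategy.

*Step 1: the Opponent has no winning strategy.* This is the standard unfolding argument. Fix any strategy of the Opponent, with first ball $U_0$. Consider the finite plays $\pi$ that follow it and end with his move, and let $U(\pi)$ be the last ball of $\pi$.

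For a bit $e$, let $D(\pi,e)$ be the union of his answering balls over all legal next moves of the Teacher that use the bit $e$. This set is open. It is dense in $U(\pi)$, because the Teacher can play inside any nonempty open subset of $U(\pi)$. So each of the countably many sets $U(\pi)\setminus D(\pi,e)$ is nowhere dense.

By hypothesis, some $\sigma$-safe point $b\in U_0$ lies in none of these sets. Let $\omega$ witness that it is safe. Whenever $b\in U(\pi)$ in round $r$, we have $b\in D(\pi,\omega(r))$. So the Teacher has a move with the bit $\omega(r)$ whose answer still contains $b$. These moves produce an outcome $(b,t)$ with $t_\sigma=\omega$, and the Teacher wins.

*Step 2: the Teachers play together.* By Step 1, the Teacher has a winning strategy in each of the $2^d$ games. In every round $r$, let these Teachers move once each in a fixed order. As the Opponent's move, Teacher $\sigma$ receives the most recent ball and, if $r\ge1$, the bits $t_\tau(r-1)$ already played by the other Teachers. The very first ball is arbitrary.

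These moves are legal, because $\prec$ is transitive and there are at least two Teachers. All $2^d$ runs have the same outcome $(b,t)$. Each Teacher wins, so this outcome lies in every $B_\sigma$. ■

**Theorem 4.1** *If a Borel learner identifies $k\text{-ACC}_n(\mathbb R)$ with $\ell$ guesses, then $\ell\ge2^d$.*

**Proof:** The sets $\{c:N(c)\le K\}$, $K=1,2,\dots$, cover $P$. By Theorem 2.1(a) and (b), one of them, say $E$, is non-meagre throughout a cell $R\subseteq P$. Shrink $R$ so that its sides have length at most $1/K$.

Let $V\subseteq\mathbb R^{2d}$ be the open set of boxes $(x,y)\in R\times R$. All corners of these boxes lie in $R$, and every corner that lies in $E$ is active. The map sending $b$ to the pair formed by $b^\sigma$ and the opposite corner only permutes coordinates. Hence, by Theorem 2.1(c), the set $\{b\in V:b^\sigma\in E\}$ is non-meagre throughout $V$.

Fix a Borel map $\mathrm{dec}$ from $\Omega$ onto the space of finite sequences of strings over $\mathbb R$. Define a sample $S(b,t)$ as follows. Take the strings in all the sequences $\mathrm{dec}(t_\tau)$, and delete those with a letter in $\Gamma(b)$. Give each remaining string the label on which the corner languages agree. The map $(b,t)\mapsto S(b,t)$ is Borel.

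Let $B_\sigma$ be the set of $(b,t)$ such that $\mathcal A(S(b,t))$ has at most $\ell$ entries, one of which agrees with $L_b^\sigma$ on $w_1(b),\dots,w_d(b)$. This set is Borel by Definition 2.2.

Suppose that $b\in V$ and $b^\sigma\in E$. Choose $\omega$ so that $\mathrm{dec}(\omega)$ lists the strings of $CS(b^\sigma,\sigma)$. By Lemma 4.1 none of them is deleted. So whenever $t_\sigma=\omega$, the sample $S(b,t)$ contains $CS(b^\sigma,\sigma)$ and is consistent with $L_b^\sigma$. Thus $b$ is $\sigma$-safe.

Lemma 4.2 now gives a pair $(b,t)$ in all the sets $B_\sigma$. By Proposition 3.1, no entry of $\mathcal A(S(b,t))$ can serve for two values of $\sigma$. Therefore $2^d\le\ell$. ■

### 4.1.2 Arbitrary learners

Without the Borel assumption we find active corners directly. The first lemma gives a path of corners, and the second gives a face.

**Lemma 4.3** *Let $P'\subseteq\mathbb R^h$ be a cell, and let $f$ be any function from $P'$ to the positive integers. There are a rational point $x\in P'$ and an integer $K$ with the following property. For every $\varepsilon>0$ there is $y\in P'$ with $x_i<y_i<x_i+\varepsilon$ for all $i$, such that*
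$$f(y_1,\dots,y_j,x_{j+1},\dots,x_h)\le K\qquad(0\le j\le h).$$

**Proof:** Write $\exists^*y\in I$ to mean that the set of suitable $y$ is non-meagre throughout $I$. Call $X\subseteq\mathbb R^j$ *thick* in the cell $I_1\times\dots\times I_j$ if
$$\exists^*y_1\in I_1\ \cdots\ \exists^*y_j\in I_j:\ (y_1,\dots,y_j)\in X.$$
For $j=0$ this means that $X$ contains the empty tuple. Thickness passes to subcells. We claim:

(∗) If a countable union $\bigcup_rX_r$ is thick in a cell, then some $X_r$ is thick in a subcell.

This is clear for $j=0$. For $j\ge1$, there is a non-meagre set of $y_1\in I_1$ at which the section of the union is thick. For each such $y_1$, induction gives an index $r$ and a subcell of $I_2\times\dots\times I_j$ with rational ends in which the section of $X_r$ is thick. There are countably many choices, so one of them is made for a non-meagre set of $y_1$. Theorem 2.1(b) then proves (∗).

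We construct sets $G_h,\dots,G_0$, where $G_j\subseteq\mathbb R^j$ is thick in some cell. By (∗), for some $K_h$ the set $G_h=\{y\in P':f(y)\le K_h\}$ is thick in a subcell of $P'$.

Suppose that $j\ge1$ and $G_j$ is thick in $I_1\times\dots\times I_j$. Choose a rational $x_j\in I_j$. Let $H$ consist of those $v\in I_1\times\dots\times I_{j-1}$ for which $\{y_j:(v,y_j)\in G_j\}$ is dense in $I_j$. By the definition of thickness, $H$ is thick in $I_1\times\dots\times I_{j-1}$. By (∗), for some $K_{j-1}$ the set
$$G_{j-1}=\{v\in H:\ f(v,x_j,\dots,x_h)\le K_{j-1}\}$$
is thick in a subcell.

Put $K=\max_jK_j$. The empty tuple lies in $G_0$. Given $\varepsilon$, the density conditions let us choose $y_1,\dots,y_h$ in turn, with $y_j\in(x_j,x_j+\varepsilon)$ and $(y_1,\dots,y_j)\in G_j$. ■

The next lemma is a classical argument, usually credited to Erdős and Hajnal.

**Lemma 4.4** *If $|X_i|\ge\aleph_i$ for $1\le i\le s$, then every colouring of $X_1\times\dots\times X_s$ with countably many colours is constant on a product of two-element sets.*

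**Proof:** We may assume that $|X_i|=\aleph_i$. The case $s=0$ is trivial. For $s\ge1$ and each $z\in X_s$, induction gives a monochromatic product of $s-1$ two-element sets in the slice at $z$. There are at most $\aleph_{s-1}$ choices for this product and its colour, so two values of $z$ share a choice. ■

**Theorem 4.2** *Let $0\le s\le d$ and $2^{\aleph_0}\ge\aleph_s$. If any learner identifies $k\text{-ACC}_n(\mathbb R)$ with $\ell$ guesses, then $\ell\ge2^s+d-s$. In particular, $\ell\ge d+1$ always holds.*

**Proof:** Put $h=d-s$, and write $P=P'\times P''$ with factors of dimensions $h$ and $s$. For each $z\in P''$, apply Lemma 4.3 to $N(\cdot,z)$ to get $x(z)$ and $K(z)$. Colour $z$ by
$$\bigl(x(z),\ K(z),\ \lfloor K(z)z_1\rfloor,\dots,\lfloor K(z)z_s\rfloor\bigr).$$
There are countably many colours. Lemma 4.4 gives a product $F\subseteq P''$ of two-element sets on which the colour is constant. Let $x$ and $K$ be the common values. The sides of $F$ are shorter than $1/K$, and the $2^s$ points $(x,z)$ with $z\in F$ have level at most $K$.

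Fix one $z\in F$, and take $y$ from Lemma 4.3 with $\varepsilon=1/K$. The $h$ further points $(y_1,\dots,y_j,x_{j+1},\dots,x_h,z)$, $1\le j\le h$, also have level at most $K$. All these $2^s+h$ points are corners of one box of width less than $1/K$. They are therefore active, and Lemma 4.1 applies. The last claim is the case $s=0$. ■

### 4.2 Upper Bounds on the Number of Guesses

In this section $\Sigma$ is any ordered alphabet.

### 4.2.1 The learning algorithm *KLIST*

We use the familiar device of describing a hypothesis inside one example. The *code* $\langle Z\rangle$ of a certificate is a string over $\Sigma$. It begins with a self-delimiting description, in the letters $0$ and $1$, of the skeleton, the kinds of the cuts, and the number and lengths of the strings in $Z$. It then lists the thresholds, the brackets and the letters of those strings.

> **Algorithm:** *KLIST*
> **Input:** a sample $S$
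> **Output:** a list of $k$-DFAs
> 1. $\mathcal H\leftarrow\varnothing$.
> 2. **For** each string of $S$ that is the code of a certificate $Z$, with automaton $M$:
> **if** every string of $T(Z)$ occurs in $S$ and $\mathbb L(M)$ is consistent with $S$, **then** $\mathcal H\leftarrow\mathcal H\cup\{M\}$.
> 3. **Return** $\mathcal H$.

**Figure 1.** The *KLIST* algorithm.

To shorten the list we use the following form of Kuratowski's induction [13], which also appears in [12].

**Lemma 4.5** *Let $s\ge0$ be an integer and $|X|\le\aleph_s$. There is a map $g$ from $X^{s+1}$ to finite subsets of $X$ with the following property. Any $s+1$ two-element subsets of $X$, not necessarily distinct, can be ordered as $Y_0,\dots,Y_s$ so that $Y_s\subseteq g(z_0,\dots,z_s)$ for some $z_i\in Y_i$.*

**Proof:** For $s=0$, enumerate $X$ and let $g(z)$ consist of the elements up to and including $z$. Take for $z_0$ the later element of $Y_0$.

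For $s\ge1$, well-order $X$ so that each initial segment $X_z$, up to and including $z$, has cardinality at most $\aleph_{s-1}$. Let $g_z$ be the map for $X_z$ given by induction. Put $g(z,z_1,\dots,z_s)=g_z(z_1,\dots,z_s)$ when this is defined, and $\varnothing$ otherwise.

Given the sets, let $z_0$ be the last element of their union, and let $Y_0$ be one of them that contains it. The other $s$ sets lie in $X_{z_0}$, so the property of $g_{z_0}$ finishes the proof. ■

When $|\Sigma|\le\aleph_s$, fix such a map $g$ for the set $X$ of all cuts. Call a certificate *tight* if, for all positions $p_0,\dots,p_s$, no cut in $g(C_{p_0},\dots,C_{p_s})$ other than $C_{p_s}$ splits the bracket of $p_s$. The learner *KLIST*$_s$ is *KLIST* restricted to tight certificates. It is defined using the axiom of choice, and we do not claim that it is computable.

### 4.2.2 Time analysis of the *KLIST* algorithm

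**Lemma 4.6** *Over $\mathbb R$, KLIST runs in time polynomial in $\|S\|$ when letters are copied and compared at unit cost. In particular, it is a Borel learner.*

**Proof:** There are at most $\|S\|$ candidate codes. Decoding one uses only comparisons. To check Definition 3.3 and reducedness, we inspect the skeleton, compare thresholds and brackets, and run $M$ on the strings $u_q$ and $W$. The total length of $T(Z)$ is polynomial in the length of $\langle Z\rangle$. The remaining work is to look up these strings, run $M$ on $S$, and compare $M$ with the automata already listed. ■

### 4.2.3 Characteristic sets of the *KLIST* algorithm

For a certificate $Z$ with automaton $M$, let $CS(Z)$ be the set $T(Z)\cup\{\langle Z\rangle\}$, labelled according to $\mathbb L(M)$.

**Lemma 4.7** *Every $L\in k\text{-ACC}_n(\Sigma)$ has a certificate $Z$ with at most $d$ positions and $\|CS(Z)\|=O(n^3k)$. If $|\Sigma|\le\aleph_s$, then $Z$ can be chosen tight.*

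**Proof:** Take a reduced $k$-DFA for $L$ with at most $n$ states. Its letters have only finitely many different actions. The usual construction [20] therefore gives strings $u_q$ of length less than $n$, and a set $W$ of at most $n$ strings of length less than $n$. Brackets exist because edges are nonempty.

Each state has at most $2k-1$ probes. So $T(Z)$ has at most $2kn^2$ strings, each shorter than $2n$. The code has length $O(n^2k)$.

Tightness forbids finitely many cuts $C\ne C_p$ from splitting the bracket of $p$. For each of them, choose a letter in the symmetric difference of $C$ and $C_p$. Replace $l_p$ by the largest of $l_p$ and the chosen letters inside $C_p$. Replace $r_p$ by the least of $r_p$ and the chosen letters outside $C_p$.

The new letters lie in the same edges, and the threshold is still one of them. A forbidden cut $C\subsetneq C_p$ now omits $l_p$, and a forbidden cut $C\supsetneq C_p$ contains $r_p$. ■

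**Theorem 4.3** *KLIST identifies $k\text{-ACC}_n(\Sigma)$ with $2^d$ guesses. If $|\Sigma|\le\aleph_s$ for an integer $s\ge0$, then KLIST$_s$ identifies it with $\sum_{i\le s}\binom di$ guesses. Both have characteristic samples of size $O(n^3k)$.*

**Proof:** Take $Z$ from Lemma 4.7, and let $S\supseteq CS(Z)$ be consistent with $L$. The automaton of $Z$ is then listed.

Any two listed automata agree on all strings of $S$, so Proposition 3.2 applies to their certificates. Hence all listed automata have the same skeleton, with $D\le d$ positions. At each position at most one closed cut and at most one open cut occur. A listed automaton is thus determined by its vector of kinds, and there are at most $2^D$ of them.

For *KLIST*$_s$, suppose that these vectors shatter $s+1$ positions. Exactly two cuts occur at each of those positions. Apply Lemma 4.5 to these two-element sets. It orders the positions as $p_0,\dots,p_s$ and selects a cut $z_i$ at each, so that both cuts at $p_s$ lie in $g(z_0,\dots,z_s)$.

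By shattering, some listed automaton has $C_{p_i}=z_i$ for all $i$. It was admitted through a tight certificate, so the other cut at $p_s$ does not split that certificate's bracket of $p_s$. But this other cut belongs to a listed automaton, which contradicts Proposition 3.2. Theorem 2.3 now gives the bound. ■

Taking $s=0$ shows that one guess suffices over every countable ordered alphabet. For the real line we obtain the main result.

**Theorem 4.4** *Let $n,k\ge2$ and $d=(k-1)n$. The least number of guesses with which a Borel learner identifies $k\text{-ACC}_n(\mathbb R)$ is exactly $2^d$. It is attained in polynomial time, with unit-cost operations on letters, from characteristic samples of size $O(n^3k)$.*

*The least number $\gamma(n,k)$ for arbitrary learners lies between $d+1$ and $2^d$, and:*

1. *$\gamma(n,k)=d+1$ if and only if $2^{\aleph_0}=\aleph_1$;*
2. *$\gamma(n,k)=2^d$ if and only if $2^{\aleph_0}\ge\aleph_d$;*
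3. *for fixed $k$, $\gamma(n,k)$ is bounded by a polynomial in $n$ if and only if $2^{\aleph_0}<\aleph_\omega$.*

**Proof:** The statement on Borel learners follows from Theorem 4.1, Lemma 4.6 and Theorem 4.3. The range of $\gamma$ follows from Theorems 4.2 and 4.3.

If $2^{\aleph_0}=\aleph_1$, Theorem 4.3 with $s=1$ gives $\gamma\le d+1$. Otherwise Theorem 4.2 with $s=2\le d$ gives $\gamma\ge d+2$.

If $2^{\aleph_0}\ge\aleph_d$, Theorem 4.2 with $s=d$ gives $\gamma\ge2^d$. Otherwise Theorem 4.3 with $s=d-1$ gives $\gamma\le2^d-1$.

If $2^{\aleph_0}=\aleph_s$ with $s$ finite, Theorem 4.3 gives $\gamma\le(d+1)^s$. Otherwise part 2 gives $\gamma=2^d$ for every $n$. ■

If ZFC is consistent, it is consistent with $2^{\aleph_0}=\aleph_1$ and also with $2^{\aleph_0}>\aleph_\omega$ [21]. So ZFC does not determine $\gamma(n,k)$ for any $n,k\ge2$. Already for two states and two edges per state, a Borel learner needs four guesses, while some learner succeeds with three exactly when the continuum hypothesis holds.

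## 5. CONCLUSION

Characteristic samples of size $O(n^3k)$ exist over every countable ordered alphabet, for a suitable learner. Over the real line with open and closed endpoints, such samples still determine the skeleton and leave at most two choices for each cut. We have shown that no Borel learner can improve on the resulting list of $2^{(k-1)n}$ automata in the worst case, with finite samples of any size. Non-Borel learners can improve on it exactly when $2^{\aleph_0}<\aleph_{(k-1)n}$.

One range remains open. If $2^{\aleph_0}=\aleph_s$ with $2\le s<d$, we know only that the unrestricted optimum lies between $2^s+d-s$ and $\sum_{i\le s}\binom di$.
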